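\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\ep}{\epsilon}
\newcommand{\Om}{\Omega}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}
\journal{}

\begin{document}
\begin{frontmatter}

\title{Maximal energy of the Laplacian at low contrast: A sharp criterion for stable uniqueness of steady vortices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We maximize the energy of a Poisson problem over the rearrangements of a positive function with small oscillation. The answer depends on the critical points of the torsion function at which the Hessian has rank at most two. These points determine finitely many exceptional volumes. Away from them we prove that the maximizer is unique, that it satisfies a quadratic stability estimate, and that the rearrangement algorithm converges to it geometrically from every initial guess. At an exceptional volume the estimate fails. For a generic domain of dimension at least three there are no exceptional volumes, and one contrast threshold works for all rearrangement classes. For a generic planar domain, such a threshold exists if and only if the torsion function has no saddle. We also show that the superlevel sets of the torsion function, which had been proposed as exact optimal sets, are optimal for all volumes only in a ball.
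\end{abstract}

\begin{keyword}
Rearrangement \sep Shape optimization \sep Torsion function \sep Uniqueness \sep Steady vortices
\MSC 49Q10 \sep 35J25 \sep 35R35 \sep 76B47
\end{keyword}
\end{frontmatter}

\section{Introduction}

Many design problems ask how a prescribed stock of material should be distributed in a region so that the energy of an elliptic equation is as large as possible. An optimal design usually exists. Its uniqueness is harder to decide, because one is maximizing a convex functional.

Let $\Om\subset\R^N$, $N\geq2$, be a bounded connected open set with $C^\infty$ boundary. For $f\in L^\infty(\Om)$ let $u_f$ solve
\begin{equation}\label{pde}
-\Delta u=f\quad\text{in }\Om,\qquad u=0\quad\text{on }\partial\Om,
\end{equation}
and put $\Psi(f)=\int_\Om fu_f\,dx$. Given $f_0$ with $0<\beta\leq f_0\leq\alpha$, let $\F$ be the class of its rearrangements. Our subject is the problem
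\begin{equation}\label{maxp}
\max_{f\in\F}\Psi(f).
\end{equation}
By homogeneity we take $\beta=1$ and $\alpha=1+\ep$, and we call $\ep$ the contrast. The basic case is the \emph{two-valued problem}, where $\F=\{1+\ep\chi_D:|D|=A\}$ and $0<A<|\Om|$. When $N=2$, $f$ is the vorticity of an ideal fluid, $u_f$ is its stream function, and the solutions of \eqref{maxp} are steady flows.

Burton \cite{bu87,bu89} proved that maximizers exist and found multiple steady configurations in dumbbell domains. In a ball the maximizer is unique and radial \cite{bm}. Further results concern patches without background vorticity, that is, $\beta=0$. In smooth convex planar domains the maximizing patch is unique when $A$ is small \cite{cgpy} or close to $|\Om|$, and there are finitely many for each $A$ \cite{cww}. The rearrangement algorithm converges linearly in one dimension \cite{kmo}. It converges to a local optimum when $A$ is close to $|\Om|$ \cite{cmp}, and on the two-dimensional torus it converges when started near a local optimum \cite{fm}. In these works the gradient of the stream function does not vanish on the free boundary.

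The low contrast regime in a general domain was studied by Mohammadi \cite{mo}. Let $\phi=u_1$ be the torsion function and let $D_M$ be its superlevel set of measure $A$. Theorem 3.1 of the preprint \cite{mo} asserts that, for fixed $A$ and small $\ep$, the unique solution of the two-valued problem is $1+\ep\chi_{D_M}$. The abstract of the journal version \cite{mo2} announces only a nearly optimal solution and does not mention uniqueness. The original assertion does need correction: we show in Theorem \ref{ball} that it fails for a whole interval of volumes in every domain other than a ball.

Our main result, Theorem \ref{main}, replaces it. We call a volume exceptional if the corresponding level set of $\phi$ contains a critical point where $D^2\phi$ has rank at most two. A domain has only finitely many such volumes. Away from them we prove uniqueness, quadratic stability, and global convergence of the rearrangement algorithm with ratio $O(\ep)$. The function $f_0$ need not be two-valued. The hypothesis is necessary for the stability estimate (Theorem \ref{nec}).

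When $N\geq3$, generic domains and all convex domains have no exceptional volume. The threshold on $\ep$ then depends on $\Om$ alone. It is the same for all volumes and all $f_0$, even where the optimal set shrinks to points or changes its topology. The plane is different: there a saddle of $\phi$ forces nonuniqueness at some volume, however small the contrast (Theorem \ref{plane}).

The difficulty lies at the critical points. There $u_f$ need not be $C^{1,1}$, because its Hessian drifts logarithmically with the scale, as in the unstable obstacle problem \cite{mw,asw}. So $u_f$ is not a small perturbation of $\phi$ at small scales. We show that the drift has a favourable sign, and deduce a Hardy inequality on the level sets of $u_f$. This gives a quantitative bathtub principle in $H^{-1}$. Versions in $L^1$ at regular levels are used in \cite{mr,cmp}, and the link between maximality and weighted trace inequalities appears in \cite{ckt,cmp,cww}. We also use Maz'ya's truncation method \cite{maz} and the known principle that Hardy's inequality holds for sets of codimension greater than two \cite{kz}.

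\section{Preliminaries}

Increasing means nondecreasing, and sets that differ by a null set are identified. Functions in $H^1_0(\Om)$ are extended by zero. We write $\Gamma$ for the fundamental solution of $-\Delta$, $G$ for the Green function of $\Om$, and
\[
\|g\|_*=\Psi(g)^{1/2}=\|\nabla u_g\|_2
\]
for the norm of $H^{-1}(\Om)$. Expanding the square gives
\begin{equation}\label{quad}
\Psi(f)-\Psi(g)=2\int_\Om(f-g)u_f-\|f-g\|_*^2.
\end{equation}

\begin{defn}
The class $\F$ consists of the functions $f$ with $|\{f>\tau\}|=|\{f_0>\tau\}|$ for all $\tau\in\R$. Its weak closure in $L^2(\Om)$ is $\bar\F$. The set of \emph{volumes of} $f_0$ is
\[
S(f_0)=\big\{|\{f_0>\tau\}|:\tau\in\R\big\}\setminus\{0,|\Om|\}.
\]
\end{defn}

In the two-valued problem $S(f_0)=\{A\}$.

\begin{lem}\label{ell}
Let $g\in L^\infty(\Om)$.

i) We have $u_g\in W^{2,2N}(\Om)$ and $\|u_g\|_{C^{1,1/2}(\bar\Om)}\leq C\|g\|_{2N}$.

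ii) If $g\geq1$, then $u_g>0$ in $\Om$, $\nabla u_g\neq0$ on $\partial\Om$, and the level sets of $u_g$ are null. Hence $t\mapsto|\{u_g>t\}|$ is a homeomorphism of $[0,\max u_g]$ onto $[0,|\Om|]$.

iii) Suppose $B_{4r_0}(x)\subset\Om$ and put $M(r)=\int_{r<|z|<r_0}D^2\Gamma(z)g(x+z)\,dz$. Then
\[
|\nabla u_g(x+y)-\nabla u_g(x)-M(r)y|\leq C(\Om,r_0)\|g\|_\infty r\qquad\text{for }|y|\leq r\leq r_0.
\]
\end{lem}

\begin{proof}
Parts i) and ii) are standard \cite{gt}. For iii), subtract from $u_g$ the Newtonian potential of $g\chi_{B_{3r_0}(x)}$. The remainder is harmonic, with Hessian $O(\|g\|_\infty)$ in $B_{r_0}(x)$. The part of the potential generated in $B_{2r}(x)$ has gradient $O(\|g\|_\infty r)$. In the other part expand $\nabla\Gamma$ to first order, using $|D^3\Gamma(z)|\leq C|z|^{-N-1}$. The annuli $r<|z|<2r$ and $r_0<|z|<3r_0$ change the resulting matrix by $O(\|g\|_\infty)$.
\end{proof}

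The next lemma is due to Burton \cite{bu87,bu89}.

\begin{lem}\label{bur}
For every bounded $g\geq1$, the functional $f\mapsto\int_\Om fu_g$ has exactly one maximizer $Tg$ on $\bar\F$. It belongs to $\F$ and is an increasing function of $u_g$. The energy $\Psi$ attains its maximum on $\bar\F$, and every maximizer $f$ satisfies $f=Tf\in\F$.
\end{lem}

Iteration of $T$ is the rearrangement algorithm, Algorithm 2 of \cite{mo}.

\begin{defn}
A function $u$ has \emph{property $(B_\Lambda)$ at level} $t$ if, with $D=\{u>t\}$,
\[
\|\chi_D-\chi_E\|_*^2\leq\Lambda\int_\Om(\chi_D-\chi_E)u\qquad\text{for all }E\subset\Om\text{ with }|E|=|D|.
\]
\end{defn}

The last integral equals $\int_{D\triangle E}|u-t|$. We shall obtain $(B_\Lambda)$ from the following lemma.

\begin{lem}\label{trunc}
Let $U\subset\Om$ be open, let $X$ be $H^1(U)$ or $H^1_0(U)$, and let $\mathcal Q(v)=\int_U(a|\nabla v|^2+bv^2)$ with $a>0$, $b\geq0$. Suppose that $\int_{U\cap\{|u-t|<s\}}v^2\leq s\mathcal Q(v)$ for all $s>0$ and $v\in X$. Then
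\begin{equation}\label{nonlin}
\int_{U\cap\{|u-t|\leq|v|\}}|v|\leq16\mathcal Q(v)\qquad\text{for all }v\in X.
\end{equation}
If $U=\Om$, $X=H^1_0(\Om)$ and $b=0$, then $u$ has property $(B_{64a})$ at level $t$.
\end{lem}

\begin{proof}
For $k\in\mathbb Z$ put $v_k=\min\{(|v|-2^{k-1})_+,2^{k-1}\}$. Then $\sum_k\mathcal Q(v_k)\leq\mathcal Q(v)$. Where $2^k\leq|v|<2^{k+1}$ and $|u-t|\leq|v|$, we have $|v|\leq2^{3-k}v_k^2$ and $|u-t|<2^{k+1}$. This set contributes at most $16\mathcal Q(v_k)$, and \eqref{nonlin} follows.

For the last assertion let $h=\chi_D-\chi_E$. By \eqref{nonlin},
\[
\int_\Om hv\leq\int_{D\triangle E}|v|\leq\int_{D\triangle E}|u-t|+16a\|\nabla v\|_2^2.
\]
Take $v=u_h/(32a)$.
\end{proof}

\section{Low Contrast Regime}

Let $\mu(t)=|\{\phi>t\}|$. The set of \emph{exceptional volumes} is
\[
\mathcal E(\Om)=\{\mu(\phi(p)):\ \nabla\phi(p)=0,\ \operatorname{rank}D^2\phi(p)\leq2\}.
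\]
This set is finite. Indeed, the critical points of $\phi$ form a compact subset of $\Om$, and a real analytic function has finitely many critical values on a compact set \cite{ss}. Our main theorem is the following.

\begin{thm}\label{main}
Let $\mathcal A$ be a compact subset of $[0,|\Om|]\setminus\mathcal E(\Om)$. There are $\Lambda>0$ and $0<\ep_0<1/\Lambda$, depending only on $\Om$ and $\mathcal A$, such that the following holds whenever $0<\ep\leq\ep_0$, $1\leq f_0\leq1+\ep$ and $S(f_0)\subset\mathcal A$.

i) The map $T$ has exactly one fixed point $\hat f$. It is the unique solution of \eqref{maxp}, and
\begin{equation}\label{stab}
\Psi(\hat f)-\Psi(g)\geq\frac1{\Lambda\ep}\|\hat f-g\|_*^2\qquad\text{for all }g\in\F.
\end{equation}

ii) For every bounded $g\geq1$ we have $\|\hat f-Tg\|_*\leq\Lambda\ep\|\hat f-g\|_*$.

iii) The iterates $g_n=T^n1$, $n\geq1$, satisfy
\[
\|\hat f-g_n\|_*\leq\Lambda^n\ep^{n+1}\|1\|_*,\qquad0\leq\Psi(\hat f)-\Psi(g_n)\leq2\Lambda^{2n-1}\ep^{2n+1}\Psi(1).
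\]
\end{thm}

For the two-valued problem one may take $\mathcal A=\{A\}$ with any $A\notin\mathcal E(\Om)$. Then $g_1=1+\ep\chi_{D_M}$, so $D_M$ misses the maximal energy by $O(\ep^3)$.

\begin{cor}\label{generic}
Let $N\geq3$ and let all critical points of $\phi$ be nondegenerate. Then there are $\ep_0$ and $\Lambda$, depending only on $\Om$, such that i)--iii) hold for every $0<\ep\leq\ep_0$ and every measurable $f_0$ with $1\leq f_0\leq1+\ep$. The hypothesis holds for all convex domains and for a $C^\infty$-open and dense set of domains.
\end{cor}

\begin{proof}
Here $\mathcal E(\Om)=\emptyset$, so we can take $\mathcal A=[0,|\Om|]$. In a convex domain $\sqrt\phi$ has a negative definite Hessian \cite{kl}. Openness follows from the Schauder estimates and Lemma \ref{ell} ii). For density, use Sard's theorem to choose a small $b\neq0$ such that $\phi+b\cdot x$ has only nondegenerate critical points. Put $\delta=2|b|\sup_\Om|x|$. The set $\{\phi+b\cdot x>\delta\}\Subset\Om$ is a small smooth deformation of $\Om$, and its torsion function is $\phi+b\cdot x-\delta$.
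\end{proof}

We prepare the proof of Theorem \ref{main} with two results. The first will be applied to the derivatives of the stream function. It says that a small \emph{nonnegative} potential cannot make a nearly linear solution vanish faster than linearly.

\begin{lem}\label{linear}
There is $\eta=\eta(N)\in(0,1)$ with the following property. Let $0\leq V\in L^\infty(B_1)$ satisfy $\int Vv^2\leq\eta\int|\nabla v|^2$ for all $v\in H^1_0(B_1)$. Let $w\in C^2(B_1)$ solve $-\Delta w=Vw$, and suppose $|w(x)-a\cdot x|\leq\eta$ in $B_1$ for a unit vector $a$. Then
\[
\sup_{B_r}|w|\geq\eta r\qquad\text{for }0<r\leq1.
\]
\end{lem}

\begin{proof}
Constants in this proof depend only on $N$. For small $\eta$ the assertion is clear when $r\geq e^{-4}$. Suppose it fails for some $r=e^{s_0}$ with $s_0<-4$.

Step 1. We work on the cylinder $\mathcal C=\R\times\mathbb S^{N-1}$. For $s<0$ put $W(s,\omega)=e^{-s}w(e^s\omega)$ and $\tilde V(s,\omega)=e^{2s}V(e^s\omega)$. Then
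\[
\mathcal LW=\tilde VW,\qquad\mathcal L=-\partial_s^2-N\partial_s-\Delta_\omega-(N-1),
\]
and $\mathcal L(a\cdot\omega)=0$. Apply the hypothesis on $V$ to $v=e^{-(N-2)s/2}Z$, cut off in $-1<s<0$. This gives
\begin{equation}\label{cyl}
\int_{\{s<-1\}}\tilde VZ^2\leq C\eta\|Z\|_{H^1(\mathcal C)}^2\qquad\text{for all }Z\in H^1(\mathcal C).
\end{equation}

Step 2. Let $Y\in C^2(\mathcal C)$ vanish near $s=-\infty$ and equal $a\cdot\omega$ near $s=+\infty$. We claim that
\begin{equation}\label{four}
\frac{|\mathbb S^{N-1}|}2+\int_{\mathcal C}Y\mathcal LY\leq C\|\mathcal LY\|_{H^{-1}(\mathcal C)}^2.
\end{equation}
Let $y(s)$ be the coefficient in $Y$ of a real normalized spherical harmonic of degree $k$. The corresponding coefficient of $\mathcal LY$ is $F=-y''-Ny'+\lambda_ky$, where $\lambda_k=(k-1)(k+N-1)$. Integration by parts and Plancherel's theorem give
\[
\frac N2y(+\infty)^2+\int_\R yF=\int_\R(y'^2+\lambda_ky^2)=\int_\R\frac{\xi^2+\lambda_k}{(\xi^2+\lambda_k)^2+N^2\xi^2}|\hat F(\xi)|^2d\xi.
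\]
For $k\neq1$ the function $y$ has compact support. For $k=1$ we transform $y'$ instead, and the multiplier is $1/(\xi^2+N^2)$. For $k\geq2$ the multiplier is at most $1/(\xi^2+\lambda_k)$, and for $k=0$ its denominator has no real zero. Thus it is always at most $C/(1+\xi^2+k^2)$. Summing over the harmonics and using $N\int(a\cdot\omega)^2d\omega=|\mathbb S^{N-1}|$ proves \eqref{four}.

Step 3. Let $I_1=[s_0-1,s_0]$ and $I_2=[-2,-1]$. Take a smooth $0\leq\zeta(s)\leq1$ that equals $1$ on $[s_0,-2]$, vanishes outside $[s_0-1,-1]$, and has $|\zeta'|+|\zeta''|\leq C$. Define
\[
Y=\zeta W\quad\text{for }s\leq-2,\qquad Y=\zeta W+(1-\zeta)\,a\cdot\omega\quad\text{for }s\geq-2.
\]
Let $U=W$ on $I_1$ and $U=W-a\cdot\omega$ on $I_2$. By our assumptions $|U|\leq e^2\eta$. We have
\[
\mathcal LY=\zeta\tilde VW+R,\qquad R=-2(\zeta'U)_s+(\zeta''-N\zeta')U,
\]
with $R=0$ outside $I_1\cup I_2$. Hence $\|R\|_{H^{-1}}\leq C\eta$. Also $Y=\zeta U$ on $I_1$ and $Y=\zeta U+a\cdot\omega$ on $I_2$. In $\int RY$ the derivative $U_s$ therefore occurs only in the terms $\zeta\zeta'(U^2)_s$ and $\zeta'U_s\,a\cdot\omega$. Integrating these by parts gives $|\int RY|\leq C\eta$.

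Put $P=\int\tilde V\zeta^2W^2\geq0$. By \eqref{cyl} and the Cauchy--Schwarz inequality,
\[
\|\zeta\tilde VW\|_{H^{-1}}^2\leq C\eta P,\qquad\int\zeta\tilde VWY\geq P-(C\eta P)^{1/2}\geq\frac P2-C\eta.
\]
Now \eqref{four} reads $\frac12|\mathbb S^{N-1}|+\frac12P\leq C\eta P+C\eta$. This is impossible for small $\eta$.
\end{proof}

The second result is the Hardy inequality on level sets.

\begin{prop}\label{trace}
Let $J\subset\R$ be compact, and suppose $\operatorname{rank}D^2\phi(p)\geq3$ at every critical point $p$ with $\phi(p)\in J$. There are $\ep_1,C_*>0$, depending only on $\Om$ and $J$, with the following property. Let $\ep\leq\ep_1$, let $\theta:\R\to[1,1+\ep]$ be increasing with $d\theta$ supported in the interior of $J$, and let $u\in H^1_0(\Om)$ solve $-\Delta u=\theta(u)$. Then
\begin{equation}\label{tr}
\int_{\{|u-t|<s\}}v^2\leq C_*s\int_\Om|\nabla v|^2\qquad\text{for all }t\in J,\ s>0,\ v\in H^1_0(\Om).
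\end{equation}
\end{prop}

\begin{proof}
By Lemma \ref{ell}, $\|u-\phi\|_{C^1}\leq C\ep$. In Steps 1--4 we assume in addition that $\theta$ is smooth and that
\begin{equation}\label{form}
\int_\Om\theta'(u)v^2\leq\eta\int_\Om|\nabla v|^2\qquad\text{for all }v\in H^1_0(\Om),
\end{equation}
with $\eta$ from Lemma \ref{linear}. The constants will not depend on $\theta$. Steps 5 and 6 remove the two assumptions.

Step 1. By compactness of $\bar\Om$, it suffices to prove \eqref{tr} for small $\ep$ with the left side restricted to a fixed neighbourhood $U$ of a given $p\in\bar\Om$.

If $\phi(p)\notin J$, choose $U$ so that $|u-t|\geq d>0$ there. The left side vanishes unless $s>d$, and then Poincar\'e's inequality applies.

If $\nabla\phi(p)\neq0$, let $e$ be its direction and let $U$ be a small cylinder with axis $e$. Lines parallel to $e$ meet $U\cap\Om$ in intervals, also when $p\in\partial\Om$, and $\partial_eu\geq c>0$ on these intervals. So each such line meets $U\cap\Om\cap\{|u-t|<s\}$ in length at most $2s/c$. On almost every line $\sup v^2\leq\int|v\,\partial_ev|$. Integrate over the lines and use Poincar\'e's inequality.

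Step 2. It remains to consider a critical point $p\in\Om$ where $H=D^2\phi(p)$ has rank at least three. Choose a three-dimensional subspace $X\subset\R^N$ and $\kappa>0$ such that $|He|\geq\kappa$ for all unit $e\in X$. For small $r_0$, $|x-p|\leq r_0^2$ and $|y|<1$,
\[
|\partial_eu(x+r_0y)-r_0He\cdot y|\leq C(r_0^2+\ep).
\]
Fix $r_0$, and then take $\ep$ small, so that the right side is at most $\eta\kappa r_0$. Since $-\Delta\partial_eu=\theta'(u)\partial_eu$ and \eqref{form} is invariant under scaling, Lemma \ref{linear} applies to $w(y)=\partial_eu(x+r_0y)/(r_0|He|)$. With $c_0=\eta\kappa$ we obtain
\begin{equation}\label{nondeg}
\sup_{B_r(x)}|\partial_eu|\geq c_0r\qquad\text{for }|x-p|\leq r_0^2,\ 0<r\leq r_0,\ e\in X,\ |e|=1.
\end{equation}

Step 3. Let $K\geq\max\{2,6/c_0\}$ be an integer, to be fixed below in terms of $N$ and $c_0$. Let $Q_0$ be a small cube centred at $p$. Consider a cube $Q\subset Q_0$ with centre $x$ and side $\ell(Q)$, and put $r=\sqrt N\ell(Q)$. Apply Lemma \ref{ell} iii) to $u-\phi$ and Taylor's formula to $\phi$. This gives an affine map $L$ with
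\[
|\nabla u-L|\leq C(\ep+r)r\leq r/K\qquad\text{in }B_r(x),
\]
provided that $Q_0$ and $\ep$ are small. By the singular value decomposition there are an orthonormal basis $e_1,e_2,e_3$ of $X$ and orthonormal vectors $\xi_1,\xi_2,\xi_3\in\R^N$ such that
\[
L(x+y)\cdot e_i=rb_i+\sigma_i\,\xi_i\cdot y,\qquad\sigma_i\geq0.
\]
By \eqref{nondeg}, $|b_i|+\sigma_i\geq c_0-1/K$.

Divide $Q$ into $K^N$ equal cubes, its children. Call a child $Q'$ \emph{good} if $\partial_eu\geq\ell(Q')$ on $Q'$ for some unit vector $e$, and \emph{bad} otherwise. If $|L\cdot e_i|>2r/K$ on all of $Q'$ for some $i$, then $Q'$ is good. So a bad child meets each of the three sets $\{|L\cdot e_i|\leq2r/K\}$. If a bad child exists, it follows that $|b_i|\leq\sigma_i+2/K$, and hence $\sigma_i\geq c_0/4$, for each $i$. All bad children then lie in the intersection of $B_r(x)$ with three mutually orthogonal slabs of width $(16/c_0+2)r/K$. Their union $Q^b$ satisfies
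\begin{equation}\label{bad}
|Q^b|\leq C_0K^{-3}|Q|,\qquad C_0=C_0(N,c_0).
\end{equation}
We fix $K\geq4C_0$.

Step 4. Declare $Q_0$ bad and keep subdividing the bad cubes only. By \eqref{bad}, the good cubes obtained in this way partition $Q_0$ up to a null set. On a good cube $Q$ extend $v|_Q$ to $\R^N$ by reflection and cutoff at scale $\ell(Q)$. The integration along lines in Step 1 then gives
\[
\int_{Q\cap\{|u-t|<s\}}v^2\leq Cs\int_Q\big(|\nabla v|^2+\ell(Q)^{-2}v^2\big).
\]
Let $\mathcal B_k$ be the family of bad cubes of generation $k$, and put $S_k=\sum_{Q\in\mathcal B_k}\ell(Q)^{-2}\int_Qv^2$. Every good cube has a bad parent. It is therefore enough to show that $\sum_kS_k\leq C\|\nabla v\|_2^2$.

Let $q=2N/(N+2)<2$ and let $v_Q$ be the mean of $v$ on $Q$. By \eqref{bad} and the Sobolev--Poincar\'e inequality,
\begin{align*}
\int_{Q^b}v^2&\leq2|Q^b|v_Q^2+2\int_Q|v-v_Q|^2\\
&\leq2C_0K^{-3}\int_Qv^2+C\ell(Q)^2|Q|\Big(\frac1{|Q|}\int_Q|\nabla v|^q\Big)^{2/q}.
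\end{align*}
Let $\mathcal M$ be the Hardy--Littlewood maximal operator over cubes. Since $|Q\setminus Q^b|\geq|Q|/2$, we get
\[
S_{k+1}\leq\frac12S_k+CK^2\sum_{Q\in\mathcal B_k}\int_{Q\setminus Q^b}\big(\mathcal M|\nabla v|^q\big)^{2/q}.
\]
The sets $Q\setminus Q^b$, over bad cubes of all generations, are disjoint. Moreover $\mathcal M$ is bounded on $L^{2/q}$, and $S_0\leq C\|\nabla v\|_2^2$. Summation over $k$ gives the required bound. This proves \eqref{tr} under the additional assumptions and fixes $C_*$.

Step 5. Decrease $\ep_1$ so that $C_*\ep_1\leq\min\{\eta,1/32\}$. For smooth $\theta$ we have, uniformly,
\[
\theta'(u)=\lim_{s\to0}\frac1{2s}\int_J\chi_{\{|u-t|<s\}}\theta'(t)\,dt.
\]
So \eqref{tr} implies \eqref{form} with $\eta/2$ in place of $\eta$.

Put $\theta_\lambda=1+\lambda(\theta-1)$. Consider the set of $\lambda\in[0,1]$ for which $-\Delta u=\theta_\lambda(u)$ has a solution in $H^1_0(\Om)$ satisfying \eqref{form} for $\theta_\lambda$. This set contains $0$, and it is closed by Lemma \ref{ell} i). At such a solution the operator $-\Delta-\theta_\lambda'(u)$ is invertible, so the implicit function theorem gives uniformly close solutions for nearby $\lambda$. They still satisfy \eqref{form}, because the given solution satisfies it with $\eta/2$. The set is thus open, and it contains $1$. Hence for every smooth $\theta$ \emph{some} solution satisfies \eqref{tr}.

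Step 6. Let $\theta$ and $u$ be as in the statement. Let $\theta_n$ be mollifications of $\theta$, and let $u_n$ be the solutions given by Step 5. A subsequence converges in $C^1(\bar\Om)$ to a function $\bar u$ with $1\leq-\Delta\bar u\leq1+\ep$. The level sets of $\bar u$ are null, so $\theta_n(u_n)\to\theta(\bar u)$ almost everywhere and $-\Delta\bar u=\theta(\bar u)$. By Fatou's lemma $\bar u$ satisfies \eqref{tr}. For $v=u-\bar u$, Lemma \ref{trunc} gives
\[
\|\nabla v\|_2^2=\int_\Om(\theta(u)-\theta(\bar u))v\leq\int_J\int_{\{|\bar u-t|\leq|v|\}}|v|\,dx\,d\theta(t)\leq16C_*\ep\|\nabla v\|_2^2.
\]
Since $16C_*\ep\leq1/2$, we conclude that $u=\bar u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Step 1. Let $J$ be a compact neighbourhood of $\mu^{-1}(\mathcal A)$ in $\R$ that is disjoint from $\mu^{-1}(\mathcal E(\Om))$. Here $\mu$ is regarded as a function on $[0,\max\phi]$. Let $f$ be any fixed point of $T$, which exists by Lemma \ref{bur}, and put $u=u_f$. We have
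\[
f=1+\int_1^{1+\ep}\chi_{\{f>\tau\}}\,d\tau.
\]
Each set $\{f>\tau\}$ is null, or has full measure, or equals a set $\{u>t_\tau\}$ whose measure $A_\tau$ lies in $\mathcal A$. In the last case $|t_\tau-\mu^{-1}(A_\tau)|\leq\|u-\phi\|_\infty\leq C\ep$. For small $\ep$, then, $f=\theta(u)$ with $\theta$ as in Proposition \ref{trace}. By Lemma \ref{trunc}, $u$ has property $(B_\Lambda)$ at every level $t_\tau$, with $\Lambda=64C_*$.

Step 2. For $g\in\F$ put $h_\tau=\chi_{\{f>\tau\}}-\chi_{\{g>\tau\}}$. Then $f-g=\int_1^{1+\ep}h_\tau\,d\tau$, so
\begin{equation}\label{key}
\|f-g\|_*^2\leq\ep\int_1^{1+\ep}\|h_\tau\|_*^2\,d\tau\leq\Lambda\ep\int_\Om(f-g)u_f.
\end{equation}
If $\Lambda\ep<1$, then \eqref{quad} and \eqref{key} give \eqref{stab} with $\hat f=f$. Every fixed point is therefore a strict global maximizer. This proves i).

Step 3. Let $g\geq1$ be bounded. By the definition of $T$ we have $\int(\hat f-Tg)u_g\leq0$. Hence
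\begin{equation}\label{iter}
\int_\Om(\hat f-Tg)u_{\hat f}\leq\int_\Om(\hat f-Tg)u_{\hat f-g}\leq\|\hat f-Tg\|_*\|\hat f-g\|_*.
\end{equation}
Together with \eqref{key}, applied to $Tg$, this gives ii). Since $G\geq0$, we have $\|\hat f-1\|_*\leq\ep\|1\|_*$, and the first estimate in iii) follows by iteration. By \eqref{quad} and \eqref{iter}, $\Psi(\hat f)-\Psi(g_n)\leq2\|\hat f-g_n\|_*\|\hat f-g_{n-1}\|_*$, where $g_0=1$. This gives the second estimate.
\end{proof}

\section{Sharpness}

In this section we consider the two-valued problem, with $D_M=\{\phi>t_M\}$ and $t_M=\mu^{-1}(A)$. We first show that the approximation in Theorem \ref{main} iii) cannot be replaced by the equality $\hat f=g_1$.

\begin{thm}\label{ball}
If $\Om$ is not a ball, there is $A_0<|\Om|$ such that $1+\ep\chi_{D_M}$ is not a maximizer for any $A\in(A_0,|\Om|)$ and any $\ep>0$.
\end{thm}

\begin{proof}
Otherwise there is a sequence of levels $t\to0$ such that $D=\{\phi>t\}$ is optimal for some $\ep>0$, which may depend on $t$. Small levels are regular. By Lemma \ref{bur}, $\phi+\ep u_{\chi_D}$ is constant on $\partial D$. So the function $w=\phi-u_{\chi_D}=u_{\chi_{\Om\setminus D}}$ equals a constant $c_t$ on $\partial D$. It is harmonic in $D$, and therefore $w=c_t$ in $D$.

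The layer $\Om\setminus D$ has width $O(t)$, and $\|w\|_{C^1}\to0$ by Lemma \ref{ell} i). Hence $w-c_t=o(t)$ in the layer. For $\psi\in C^\infty(\bar\Om)$, Green's formula gives
\begin{align*}
\int_{\Om\setminus D}\phi\psi=-\int_\Om w\,\Delta(\phi\psi)&=c_t\int_{\partial\Om}\psi|\nabla\phi|-\int_{\Om\setminus D}(w-c_t)\Delta(\phi\psi)\\
&=c_t\int_{\partial\Om}\psi|\nabla\phi|+o(t^2).
\end{align*}
By the coarea formula the left side is $\frac{t^2}2\int_{\partial\Om}\psi/|\nabla\phi|+o(t^2)$. Taking $\psi=1$ shows that $2c_t/t^2$ has a limit $\gamma$. General $\psi$ then gives $\gamma|\nabla\phi|^2=1$ on $\partial\Om$. By Serrin's theorem \cite{se}, a bounded smooth domain whose torsion function has constant normal derivative is a ball.
\end{proof}

The error in \cite{mo} lies in Step 3 of the proof of Theorem 3.1. Moving a regular boundary $\partial D_M$ by a distance $\delta$ costs an energy of order $\ep\delta^2$ and may gain one of order $\ep^2\delta$. The gain is not of higher order when $\delta$ is comparable to $\ep$.

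To study the exceptional volumes we use a local consequence of $(B_\Lambda)$.

\begin{lem}\label{exch}
Let $u=u_g$ with $g\geq1$ bounded, and let $u$ have property $(B_\Lambda)$ at a level $t\in(0,\max u)$. For each $p\in\Om$ there are $\rho_0,C_1>0$ such that
\[
\|\chi_Z\|_*^2\leq\Lambda\int_Z(t-u)+C_1|Z|^2\qquad\text{for all }Z\subset B_{\rho_0}(p)\cap\{u\leq t\}.
\]
\end{lem}

\begin{proof}
Choose $s_0>0$ and a thin compact cylinder $\Pi\subset\Om\setminus\{p\}$ with one end in $\{u>t+s_0\}$ and the other in $\{u<t\}$. Since $u$ is Lipschitz, $|\Pi\cap\{t<u<t+s\}|\geq cs$ for $s\leq s_0$. If $\rho_0$ is small, we can thus choose $Z'\subset\Pi\cap\{t<u<t+|Z|/c\}$ with $|Z'|=|Z|$. Apply $(B_\Lambda)$ to $E=(D\setminus Z')\cup Z$ and use that $G$ is bounded on $\Pi\times B_{\rho_0}(p)$.
\end{proof}

\begin{thm}\label{nec}
Let $0<A<|\Om|$. The two-valued problem has a solution satisfying \eqref{stab} for all small $\ep$, with $\Lambda$ independent of $\ep$, if and only if $A\notin\mathcal E(\Om)$.
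\end{thm}

\begin{proof}
Sufficiency is part of Theorem \ref{main}. Conversely, let $\hat f=1+\ep\chi_{D_\ep}$ satisfy \eqref{stab}. By \eqref{quad},
\[
\|\chi_{D_\ep}-\chi_E\|_*^2\leq2\Lambda\int_\Om(\chi_{D_\ep}-\chi_E)u_{\hat f}\qquad\text{whenever }|E|=A.
\]
The set $D_\ep$ is a superlevel set of $u_{\hat f}$, and $u_{\hat f}\to\phi$ uniformly as $\ep\to0$. So $|D_\ep\triangle D_M|\to0$, and $\phi$ has property $(B_{2\Lambda})$ at level $t_M$.

Suppose $A\in\mathcal E(\Om)$. After a rotation, there is a point $p$ with
\[
\phi(p+y)=t_M+q(y_1,y_2)+O(|y|^3),
\]
where $q$ is a quadratic form and $\Delta q=-1$. Take a closed unit disc $\omega\subset\{q<0\}\subset\R^2$ and put $Z=p+r\big(\omega\times(-L,L)^{N-2}\big)$, where $L\geq2$. For fixed $L$ and small $r$ we have $0<t_M-\phi\leq Cr^2$ on $Z$ and $|Z|\leq\pi r^2$. Lemma \ref{exch} gives $\|\chi_Z\|_*^2\leq Cr^2|Z|$, with $C$ independent of $L$ and $r$.

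On the other hand $G(x,y)\geq\frac12\Gamma(x-y)$ for $x,y$ near $p$. So on $Z$ we have $u_{\chi_Z}\geq cr^2\log L$ if $N\geq3$, and $u_{\chi_Z}\geq cr^2\log(1/r)$ if $N=2$. Taking $L$ large and then $r$ small gives a contradiction.
\end{proof}

Critical points of rank two can also destroy uniqueness itself. The following example is analogous to the symmetry breaking for composite membranes in annuli \cite{cgiko}.

\medskip
\noindent\textbf{Example 1.} Let $N\geq3$ and
\[
\Om=\{(x',x_N)\in\R^{N-1}\times\R:\ (|x'|-a)^2+x_N^2<1\}.
\]
As $a\to\infty$, the restriction of $\phi$ to the meridian disc converges in $C^2$ to the torsion function of that disc. Fix $a$ large. The critical points of $\phi$ then form one sphere $\Sigma$ of dimension $N-2$. They are maxima of rank two, and $\mathcal E(\Om)=\{0\}$. We claim that for every $\ep>0$ there are infinitely many maximizers when $A$ is small.

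We have $\Psi(1+\ep\chi_D)=\Psi(1)+2\ep\int_D\phi+\ep^2\|\chi_D\|_*^2$. The integral of $\Gamma(x-\cdot)$ over an orbit of $SO(N-1)$ at distance $d$ from $x$ is at most $C(1+|\log d|)$. So every invariant set $D$ of small measure $A$ satisfies $\|\chi_D\|_*^2\leq CA^2\log(1/A)$.

Now let $E$ be the tube of measure $A$ around a cap of $\Sigma$ of small radius $\delta$. The radius $\rho$ of the tube satisfies $\rho^2\simeq A\delta^{2-N}$, and $u_{\chi_E}\geq c\rho^2\log(\delta/\rho)$ on $E$. For fixed $\delta$ and small $A$ we get
\[
\|\chi_E\|_*^2\geq c\delta^{2-N}A^2\log(1/A),\qquad\int_E\phi\geq A\max\phi-C_\delta A^2.
\]
Fix $\delta$ with $c\delta^{2-N}>2C$. For small $A$, the set $E$ has more energy than every invariant set. So no maximizer is invariant, and the rotations of any maximizer give infinitely many others.

\section{Planar Domains}

When $N=2$, every critical point has rank at most two. For domains whose torsion function has only nondegenerate critical points, we now decide whether a uniform threshold exists. These domains are generic, by the proof of Corollary \ref{generic}.

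\begin{thm}\label{plane}
Let $N=2$ and let all critical points of $\phi$ be nondegenerate.

i) If $\phi$ has only one critical point, the conclusions of Theorem \ref{main} hold without any condition on $S(f_0)$, with $\ep_0$ and $\Lambda$ depending only on $\Om$.

ii) Otherwise $\phi$ has a saddle $p$. For every $\delta>0$ and every sufficiently small $\ep>0$ there is a volume $A$ with $|A-\mu(\phi(p))|\leq\delta$ for which the two-valued problem has at least two solutions.
\end{thm}

For part ii) we need the regularity of planar maximizers. Results of this kind are known for related problems \cite{mw,ckt} and for $\beta=0$ \cite{cww}. The proof below adapts their ideas to a positive background vorticity.

\begin{lem}\label{reg}
Let $N=2$ and $0<\ep\leq1$. Let $f=1+\ep\chi_{\{u>t\}}$, with $u=u_f$, solve the two-valued problem. Then $\nabla u\neq0$ on $\{u=t\}$.
\end{lem}

\begin{proof}
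By \eqref{quad}, $u$ has property $(B_{2/\ep})$ at level $t$. Suppose $u(p)=t$ and $\nabla u(p)=0$. We claim that for every small $\rho$ there is $s>0$ with
\begin{equation}\label{layer}
|B_\rho(p)\cap\{t-s<u\leq t\}|\geq s.
\end{equation}

Assume first that $u<t$ on some circle $\partial B_r(p)$ with $r<\rho$. For $\tau$ slightly below $t$, the set $\omega_\tau=B_r(p)\cap\{u>\tau\}$ is nonempty and compactly contained in $B_r(p)$. Put $m(\tau)=|\omega_\tau|$. As in \cite{ta}, the isoperimetric inequality and the coarea formula give, for almost every such $\tau$,
\[
4\pi m(\tau)\leq-m'(\tau)\int_{\omega_\tau}f\leq-2m'(\tau)m(\tau).
\]
Thus $-m'\geq2\pi$, and \eqref{layer} follows.

In the remaining case each of these circles contains a point where $u\geq t$. The mean of $u$ on $\partial B_r(p)$ is at most $t-r^2/4$. So $u$ takes all values in $[t-s,t]$ on this circle when $2\sqrt s<r<\rho$. By Lemma \ref{ell} iii), $|\nabla u|\leq Cr\log(1/r)$ there. The left side of \eqref{layer} is therefore at least
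\[
s\int_{2\sqrt s}^\rho\frac{dr}{Cr\log(1/r)},
\]
and the integral diverges as $s\to0$. The claim is proved.

Take a subset $Z$ of the set in \eqref{layer} with $|Z|=s$. Lemma \ref{exch} gives $\|\chi_Z\|_*^2\leq(2/\ep+C_1)s^2$. But $\|\chi_Z\|_*^2\geq(\frac1{2\pi}\log\frac1\rho-C)s^2$, which is a contradiction for small $\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{plane}]
Step 1. Let $p$ be the only critical point of $\phi$. Then $H=D^2\phi(p)$ satisfies $-I\leq H\leq-\kappa I$ for some $0<\kappa\leq1/2$. Let $f=\theta(u)$ be a fixed point of $T$, where $u=u_f$ and $\theta:\R\to[1,1+\ep]$ is increasing. Place the origin at a maximum point of $u$ and put $m=u(0)$. This point tends to $p$ as $\ep\to0$, uniformly in $f$.

Apply Lemma \ref{ell} iii) with $g=f-1$. If first $r_0$ and then $\ep$ are small,
\[
|\nabla u(y)-Hy|\leq(\kappa/8+|M(r)|)r\qquad\text{for }|y|\leq r\leq r_0.
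\]
Whenever $|M(r)|\leq\kappa/8$, integration along radii gives $\kappa r^2/4\leq m-u\leq r^2$ on $\partial B_r$. Since $D^2\Gamma$ has mean zero on circles, it follows for almost every such $r$ that
\[
|M'(r)|\leq\frac Cr\big(\theta(m-\kappa r^2/4)-\theta(m-r^2)\big).
\]
By Fubini's theorem, the integral of the right side over $r>0$ is at most $C\ep\log(4/\kappa)$. As $M(r_0)=0$, continuity shows that $|M|\leq\kappa/8$ on all of $(0,r_0]$ when $\ep$ is small. Using also the uniform closeness of $u$ to $\phi$ outside $B_{r_0}$, we find $c_1=c_1(\Om)\in(0,1]$ with
\begin{equation}\label{cap}
m-u\geq c_1|y|^2\ \text{ in }\Om,\qquad m-u\leq|y|^2\ \text{ and }\ \partial_ru\leq-\frac\kappa2|y|\ \text{ in }B_{r_0}.
\end{equation}

Step 2. We prove $(B_\Lambda)$ at every level $t\in(0,m)$, with $\Lambda=\Lambda(\Om)$. Steps 2 and 3 of the proof of Theorem \ref{main} then give i). Put $\rho=\sqrt{m-t}$ and $R=\rho\sqrt{2/c_1}$.

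If $R\geq r_0$, then $u-t$ is bounded below by a positive constant near $p$. At all other points $\nabla\phi\neq0$. Step 1 of the proof of Proposition \ref{trace} uses only $\|u-\phi\|_{C^1}\leq C\ep$, so it gives the inequality in \eqref{tr}. Lemma \ref{trunc} then applies.

Let $R<r_0$. By \eqref{cap}, $D=\{u>t\}\subset B_R$, and $t-u\geq c_1|y|^2/2$ outside $B_R$. Moreover,
\begin{equation}\label{disc}
\int_{B_R\cap\{|u-t|<s\}}z^2\leq Cs\int_{B_R}(|\nabla z|^2+R^{-2}z^2)\qquad\text{for }z\in H^1(B_R),\ s>0.
\end{equation}
This is trivial for $s\geq\rho^2/2$. For smaller $s$, the domain of integration lies in $\{|y|>\rho/\sqrt2\}$ and meets each radius in length at most $Cs/R$. The one-dimensional Sobolev inequality on the radii then gives \eqref{disc}.

Let $|E|=|D|$, $h=\chi_D-\chi_E$ and $v\in H^1_0(\Om)$. Let $z$ be $v$ minus its mean on $B_R$. By \eqref{disc}, Lemma \ref{trunc} and Poincar\'e's inequality,
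\[
\int_{(D\triangle E)\cap B_R}|z|\leq\int_\Om hu+C\|\nabla v\|_2^2.
\]
The Sobolev--Poincar\'e inequality on successive discs gives $\int_{B_{2^jR}}z^4\leq Cj^4(2^jR)^2\|\nabla v\|_2^4$ for $j\geq1$. Hence $\int_{|y|>R}z^4|y|^{-4}\leq CR^{-2}\|\nabla v\|_2^4$. Since $|E|\leq\pi R^2$, H\"older's inequality yields
\[
\int_{E\setminus B_R}|z|\leq\Big(\int_{E\setminus B_R}|y|^2\Big)^{1/2}|E|^{1/4}\Big(\int_{|y|>R}\frac{z^4}{|y|^4}\Big)^{1/4}\leq C\Big(\int_\Om hu\Big)^{1/2}\|\nabla v\|_2.
\]
As $\int h=0$, we obtain $\int hv=\int hz\leq2\int hu+C_2\|\nabla v\|_2^2$. The choice $v=u_h/(2C_2)$ gives $(B_{8C_2})$.

Step 3. We turn to ii). The function $\phi$ has no interior minimum. By the Poincar\'e--Hopf theorem, the number of maxima minus the number of saddles is the Euler characteristic of $\Om$, which is at most $1$. So if there are two critical points, there is a saddle $p$. We may assume that $A_\pm=\mu(\phi(p))\pm\delta$ lie in $(0,|\Om|)$.

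Fix a small $\ep$ and suppose that the maximizer $1+\ep\chi_{\{u_A>t_A\}}$, with stream function $u_A$, is unique for every $A\in[A_-,A_+]$. The maximal energy is continuous in $A$. If $A_n\to A$, every weak limit of the corresponding maximizers therefore maximizes $\Psi$ on
\[
\bar\F=\Big\{1+\ep h:\ 0\leq h\leq1,\ \int_\Om h=A\Big\}.
\]
By Lemma \ref{bur} it is the maximizer for $A$. By Lemma \ref{ell}, the map $A\mapsto(u_A,t_A)$ is thus continuous into $C^1(\bar\Om)\times\R$.

Let $U\Subset\Om$ be a disc about $p$, independent of $\ep$, whose closure contains no other critical point of $\phi$. Since $\ep$ is small, $\nabla u_A\neq0$ on $\partial U$, the degree of $\nabla u_A$ in $U$ is $-1$, and its zeros in $U$ are close to $p$. By Lemma \ref{reg}, $\nabla u_A\neq0$ on $\{u_A=t_A\}$. Homotopy invariance shows that
\[
\deg\big(\nabla u_A,\ U\cap\{u_A>t_A\},\ 0\big)
\]
does not depend on $A$. However, $t_{A_\pm}=\mu^{-1}(A_\pm)+O(\ep)$ and $\mu^{-1}(A_+)<\phi(p)<\mu^{-1}(A_-)$. So this degree is $-1$ at $A_+$ and $0$ at $A_-$, a contradiction.
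\end{proof}

\section{Conclusions}

At low contrast, problem \eqref{maxp} is governed by the rank of the Hessian of the torsion function at its critical points. In the two-valued problem, uniqueness with the estimate \eqref{stab} holds precisely when the relevant level contains no critical point of rank at most two. This covers all but finitely many volumes in every smooth domain. For generic domains of dimension at least three, one threshold serves all rearrangement classes. For generic planar domains this is true exactly when there is no saddle. The set $D_M$ is in general only the first of a sequence of approximations, each of which gains a factor $O(\ep)$.

Two questions remain open. We have not decided whether uniqueness itself can fail at one fixed exceptional volume for arbitrarily small $\ep$. We also do not know whether $\ep_0$ can be chosen uniformly over all convex domains of a given dimension.

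\end{document}
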